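# Signal Spaces Whose Missing Samples Are Given by One Weighted Cyclic Convolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selva showed that the missing samples of a periodic band-limited signal in a regular grid are given by one weighted cyclic convolution, that is, by two FFTs and three weighting operations. This paper determines how far this formula can be extended. We first show that, with a kernel that depends on the sampling pattern, it holds in two further families of signal spaces. One of them gives the missing coefficients of a Gabor transform with periodized Gaussian window, exactly and with complexity O(N log N). We then prove a converse for spaces of dimension P on any periodic grid of N points, with P/N bounded away from 0 and 1. Assume that any P samples determine the signal; a local form of this condition suffices. If the formula holds for more than a fraction C/N of the patterns, then the space is, up to weights, band-limited or in one of the two families. If one kernel serves that many patterns, as in Selva's method, then the space is band-limited up to weights. The order 1/N in this last statement is optimal.

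## I. Introduction

The missing samples problem consists of restoring a signal in a grid of N points from P of its samples, given that it lies in a known space of dimension P. The usual space is that of the band-limited signals, but the same task arises for multiband signals, for multidimensional data, and for redundant time-frequency representations.

In the band-limited case, Selva [1] solved the problem with one weighting, one cyclic convolution and a second weighting. He obtained the weights from a further convolution in the logarithmic domain, for a total complexity O(N log N). Didier [2] had given a related decoder over finite fields. The complexity order in [1] is that of the DFT, so it inherits any asymptotic progress on that transform, such as the saving in exact arithmetic announced in [3]. What is particular to [1] is that a single convolution suffices, whatever the positions of the missing samples. This raises the question of which signal spaces have that property.

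Several known results are close to this question. Generalized Reed–Solomon codes are characterized by recovery matrices of Cauchy type [4]. The elliptic analogue of the Cauchy matrix is due to Frobenius [5], and the associated interpolation identities are collected in [6]. Fast algorithms for evaluation and interpolation on complete cosets of torsion points of elliptic curves appear in [7]. Abreu et al. [8] used theta functions to decide which Gaussian Gabor coefficients determine a signal. In the converse direction, elliptic kernels are the general analytic solutions of certain functional equations of addition type [9], [10]. Also, Reed–Solomon and elliptic codes can be recognized from the dimension of their Schur squares [11], [12]. Our use of quadrics is related to this last approach, and goes back to Castelnuovo. These converse results do not apply here, because we assume neither analyticity nor a bound on the Schur square, and the formula will be known to hold for only a vanishing fraction of the patterns.

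This paper answers the question in two theorems. The first extends the method of [1] to two families that we call tied and theta spaces. Its interpolation identity is classical, and what we add is the reduction to FFTs for an arbitrary pattern. The second theorem is the main result and, to our knowledge, the first converse for this problem. It applies when P/N is bounded away from 0 and 1, and it counts the patterns that still determine the signal after any four samples are exchanged. It shows that, outside the three families and their weighted versions, such patterns admit the formula in only a fraction O(1/N) of all cases. This is a limit on the formula in [1], and not a lower bound for arbitrary algorithms.

The paper is organized as follows. Sec. II states the problem for a general space. Sec. III presents the two families and the application to the Gabor transform. Sec. IV states the converse and its consequences, and Sec. V proves it.

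### A. Notation and basic concepts

- j is the imaginary unit, and '≡' introduces a definition.
- The grid is a finite abelian group G of order N, that is, a product of cyclic groups $\mathbb Z_{N_1}\times\cdots\times\mathbb Z_{N_d}$.
- A *signal space* is a subspace $V\subset\mathbb C^G$ of dimension P, with $0<P<N$.
- A *pattern* is a set $J\subset G$ with P elements, and $J^c\equiv G\setminus J$. Fractions of patterns are relative to all $\binom NP$ of them.
- Two spaces V and V′ are *equivalent* if $V'=\{ws: s\in V\}$ for a fixed sequence w with no zeros.

## II. The missing samples problem in a general space

A pattern J is *determining* if no nonzero signal of V vanishes on it. There is then a unique matrix $R_J$ such that

$$s(n)=\sum_{k\in J}R_J(n,k)\,s(k),\qquad n\in J^c,\ s\in V.$$

A determining pattern is an *FFT pattern with kernel h* if

$$R_J(n,k)=a(n)\,h(n-k)\,b(k),\qquad n\in J^c,\ k\in J,\tag{1}$$

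for some sequences a, b and h on G. This says precisely that the missing samples can be obtained by weighting the known ones, applying the DFT of G, weighting, applying the inverse DFT, and weighting again. All three weights may depend on J in any way.

For $G=\mathbb Z_N$ and signals with frequencies $0,\dots,P-1$, Theorem 1 of [1] states that every pattern is an FFT pattern. There, $b=\phi$ and $a=1/\phi'$, where φ is the erasure polynomial, and h is the differentiation kernel, which does not depend on J.

A pattern J is *nondegenerate* if every pattern J′ with $|J'\setminus J|\le4$ is determining. If any P samples determine the signal, as in [1], then all patterns are nondegenerate. Equivalent spaces have the same determining, nondegenerate and FFT patterns, with the same kernels.

We will use the following consequence of (1). Let $k_1,k_2,k_3\in J$, and let $c\in G$ be such that the three instants $n_i\equiv c-k_i$ lie in $J^c$. Since $n_i-k_l=n_l-k_i$, we have

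$$R_J(n_2,k_1)R_J(n_3,k_2)R_J(n_1,k_3)=R_J(n_3,k_1)R_J(n_1,k_2)R_J(n_2,k_3).\tag{2}$$

## III. FFT interpolation in tied and theta spaces

For $\operatorname{Im}\tau>0$, define $\Lambda\equiv\mathbb Z+\tau\mathbb Z$, $\nu(z)\equiv\operatorname{Im}z/\operatorname{Im}\tau$, and

$$\theta(z)\equiv\sum_{m\in\mathbb Z}(-1)^m e^{j\pi\tau m(m-1)}e^{j2\pi mz}.$$

This function has simple zeros on Λ and no others, and it satisfies

$$\theta(z+1)=\theta(z),\qquad\theta(z+\tau)=-e^{-j2\pi z}\theta(z).\tag{3}$$

We also admit the limit case $\tau=j\infty$, in which $\Lambda\equiv\mathbb Z$, $\nu\equiv0$ and $\theta(z)\equiv1-e^{j2\pi z}$.

Choose points $z_n\in\mathbb C$ such that $n\mapsto z_n+\Lambda$ is an injective homomorphism from G to $\mathbb C/\Lambda$. This is possible exactly when G is generated by two elements (τ finite) or by one ($\tau=j\infty$). Fix $v\in\mathbb C$ and let $\mu\equiv(-1)^Pe^{-j2\pi v}$. We consider the signals $s(n)=F(z_n)$ for three classes of functions F.

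- **Band-limited space** ($\tau=j\infty$): $F(z)=\sum_{p=0}^{P-1}S_pe^{j2\pi pz}$. This is the case in [1], up to an automorphism of the grid.
- **Tied space** ($\tau=j\infty$): $F(z)=\sum_{p=0}^{P}S_pe^{j2\pi pz}$, with the end coefficients tied by $S_P=\mu S_0$.
- **Theta space** (τ finite): F is entire, $F(z+1)=F(z)$, and $F(z+\tau)=\mu^{-1}e^{-j2\pi Pz}F(z)$. Equivalently, its Fourier coefficients satisfy $S_{p+P}=\mu e^{j2\pi\tau p}S_p$.

**Theorem 1.** *In a tied or theta space, a pattern J is determining if and only if*

$$\delta\equiv\sum_{k\in J}z_k-v$$

*does not lie in Λ. Every determining pattern is an FFT pattern, with*

$$a(n)=\psi(n)e^{-j2\pi\delta\nu(z_n)},\qquad b(k)=\frac1{a(k)},\qquad h(m)=\frac{\theta(z_m+\delta)}{\theta(z_m)\theta(\delta)}e^{j2\pi\delta\nu(z_m)}\tag{4}$$

*for $m\ne0$, where $h(0)\equiv0$ and $\psi(n)\equiv\prod_{l\in J\setminus\{n\}}\theta(z_n-z_l)$. Given tables of size O(N) that do not depend on J, the missing samples can be computed with O(N log N) arithmetic operations and O(N) complex exponentials.*

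For a fixed pattern, the cost is two FFTs and three weightings, as in [1]. A change of pattern costs three more FFTs. The new feature is that the kernel depends on J, though only through the sum of its elements. Indeed, by (3), adding 1 or τ to δ multiplies h by a character of G, which can be absorbed into a and b. So all determining patterns with the same sum $\sigma\in G$ have a common kernel $h_\sigma$.

*Proof of Theorem 1.* In both cases the class of functions F has dimension at most P. It contains every product $\prod_{i=1}^P\theta(z-u_i)$ with $\sum_i u_i=v$. In particular, it contains

$$F_k(z)\equiv\theta(z-z_k+\delta)\prod_{l\in J\setminus\{k\}}\theta(z-z_l),\qquad k\in J.$$

If $\delta\in\Lambda$, the samples of $F_k$ vanish exactly on J, so J is not determining. If $\delta\notin\Lambda$, then $F_k(z_l)=0$ for $l\in J\setminus\{k\}$, and $F_k(z_k)=\theta(\delta)\psi(k)\ne0$. The $F_k$ then form a basis, and J is determining. This second case occurs for some J, because exchanging one sample changes δ modulo Λ. So the signal space has dimension P.

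For a determining J, we obtain

$$R_J(n,k)=\frac{F_k(z_n)}{F_k(z_k)}=\frac{\psi(n)}{\psi(k)}\,\kappa(z_n-z_k),\qquad\kappa(z)\equiv\frac{\theta(z+\delta)}{\theta(z)\theta(\delta)}.$$

By (3), the function $\kappa(z)e^{j2\pi\delta\nu(z)}$ is Λ-periodic. Since $z_n-z_k-z_{n-k}\in\Lambda$, this proves (4).

For the complexity, write $G=\mathbb Z_{N_1}\times\mathbb Z_{N_2}$. Changing the representatives $z_n$ only weights the samples by fixed factors, so we may take $z_n=n_1\omega_1+n_2\omega_2$ with $0\le n_i<N_i$. Following the logarithmic device of [1], tabulate

$$\alpha(m)\equiv\log\theta(m_1\omega_1+m_2\omega_2),\qquad |m_i|<N_i,\ m\ne0,$$

with any branch of the logarithm, and set $\alpha(0)\equiv0$. Then $\psi(n)=\exp\sum_{l\in J}\alpha(n-l)$, with the differences taken in $\mathbb Z^2$. This linear convolution takes two FFTs of size $2N_1\times2N_2$, since the transform of α can be stored.

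Each value $\theta(z_m+\delta)$, including θ(δ), follows from a table of the N values $\theta(z_n-v)$ and one exponential, by iterating (3). The values $\theta(z_m)$ are also tabulated. Finally, the cyclic convolution with h takes three FFTs on G. ∎

### A. Application to the Gabor transform

Let $c_m$ be a sequence of period P, and let $\gamma>0$. Its Gaussian Gabor coefficients in an $N_1\times N_2$ time-frequency grid, with $N=N_1N_2>P$, are

$$s(n_1,n_2)\equiv\sum_{m\in\mathbb Z}c_m\,e^{-\pi\gamma(m-Pn_1/N_1)^2/P}\,e^{-j2\pi mn_2/N_2}.$$

Expanding the square gives $s(n)=e^{-\pi\gamma Pn_1^2/N_1^2}F(z_n)$, where

$$F(z)=\sum_mc_me^{-\pi\gamma m^2/P}e^{j2\pi mz},\qquad z_n=-\frac{\tau n_1}{N_1}-\frac{n_2}{N_2},\qquad\tau=j\gamma.$$

These functions form the theta class with $v=P(1-\tau)/2$. So any P Gabor coefficients that determine the signal yield all the others in O(N log N) operations. If P and $N_1$ are odd, then $\nu(\delta)$ is never an integer, and any P coefficients will do. This agrees with the criterion in [8].

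## IV. Limits of the method

We have the following converse.

**Theorem 2.** *For each $0<\epsilon\le1/2$ there is a constant C with the following property. Let G be any grid of N points, and let V be a signal space of dimension P, with $\epsilon N\le P\le(1-\epsilon)N$.*

*(a) If more than a fraction C/N of the patterns are nondegenerate FFT patterns, then V is equivalent to a band-limited, tied or theta space.*

*(b) If more than a fraction C/N of the patterns are nondegenerate FFT patterns with one common kernel, then V is equivalent to a band-limited space.*

Suppose that any P samples determine the signal. Then this theorem, together with Theorem 1 and [1], leaves no intermediate behavior: formula (1) holds either for all patterns or for a fraction at most C/N. Two particular cases follow.

**Corollary 1.** *Let $\epsilon N\le P\le(1-\epsilon)N$. If G cannot be generated by two elements, as for a cubic grid $\mathbb Z_m^3$ with $m\ge2$, then in every signal space the nondegenerate FFT patterns make up a fraction at most C/N.*

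**Corollary 2.** *Let N be prime and $\epsilon N\le P\le(1-\epsilon)N$. Let V consist of the signals whose spectrum lies in a set $\Omega\subset\mathbb Z_N$ of P frequencies. Unless Ω is an arithmetic progression modulo N, the FFT patterns make up a fraction at most C/N.*

Corollary 1 holds because such a grid does not embed in $\mathbb C/\Lambda$. Corollary 2 is proved in Appendix B.

The order 1/N in (b) is optimal. To see this, take a theta space on $\mathbb Z_m^2$ with v outside every class $z_n+\Lambda$. All its patterns are determining, and at least a fraction 1/N of them have the same sum, hence a common kernel. Yet this grid carries no band-limited space in the sense of Sec. III, because it is not cyclic.

Nondegeneracy cannot be omitted. For even N and P, interleave two independent band-limited signals of dimension P/2, one on the even instants and one on the odd. The determining patterns are those with P/2 instants of each parity, and their fraction has order $N^{-1/2}$. By [1], they are FFT patterns with a common kernel, which vanishes at odd differences. This space is not equivalent to one in the three families, since in those a fraction $1-O(1/N)$ of the patterns is determining.

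## V. Proof of Theorem 2

We first find many FFT patterns that differ in a single sample. For these, (2) says that certain points in space lie on many quadrics, and hence on a curve of genus zero or one. We then show that the whole grid lies on this curve, and that it does so as a coset of a finite group.

We use the following standard facts [13], [14]. Here Γ is an integral complex projective curve of arithmetic genus $g\in\{0,1\}$. Divisors are Cartier divisors, and L(E) is the space of rational functions with poles bounded by E.

- **(F1)** If $\deg E=r\ge1$, then $\dim L(E)=r+1-g$. The linear system of E has no base points if $r\ge2g$, and it embeds Γ if $r\ge2g+1$. An effective divisor of degree one is a smooth point.
- **(F2)** If $g=0$, then $\Gamma\cong\mathbb P^1$. If $g=1$, its smooth points form a group, with any chosen smooth point o as origin. Two divisors of equal degree on the smooth points are linearly equivalent exactly when their sums agree. The group is $\mathbb C/(\mathbb Z+\tau\mathbb Z)$ if Γ is smooth, $\mathbb C/\mathbb Z$ if it is nodal, and $\mathbb C$ if it is cuspidal. The nodal curve is $\mathbb P^1$, with coordinate $e^{j2\pi z}$, in which 0 and ∞ are identified.
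- **(F3)** A quadric surface that contains three pairwise skew lines is smooth. A smooth quadric has two rulings, with one line of each through every point. Its intersection with another quadric is a curve of type (2,2). This is an integral quartic of arithmetic genus one, a twisted cubic plus a line, or a union of lines and conics. The quadratic forms vanishing on a twisted cubic form a space of dimension three and have no other common zero.

### A. Reduction to patterns that differ in one sample

Let $\eta\equiv(\epsilon/2)^5/2$ and $M\equiv\lceil4/\eta\rceil+2$, so that $M\ge15$. A set $K\subset G$, with complement U, is *rich* if it has these two properties.

- **(R1)** For any disjoint $X,Y\subset G$ with $|X|+|Y|\le5$, at least ηN elements m satisfy $X+m\subset K$ and $Y+m\subset U$.
- **(R2)** If c is a sum of two distinct elements of G, then at least ηN elements $k\in K$ satisfy $c-k\in K\setminus\{k\}$, and at least ηN satisfy $c-k\in U$.

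**Lemma 1.** *If N is large enough in terms of ε, a uniformly random set of size P−1, or of size P, is rich with probability at least $1-1/N$.*

The proof is in Appendix A. Theorem 2 is vacuous for $N\le C$. So, by increasing C, we may assume that Lemma 1 applies and that $\eta N\ge20$.

**Lemma 2.** *Let K be rich, and let $\Phi$ and $\Phi'$ map U and K, respectively, to an abelian group. Suppose that*

$$\Phi(n+m)-\Phi(n)=\Phi'(k+m)-\Phi'(k)$$

*whenever $n,n+m\in U$ and $k,k+m\in K$. Then there is a homomorphism D on G such that $\Phi-D$ and $\Phi'-D$ are constant.*

*Proof.* By (R1), both kinds of pairs exist for every m. So the two sides have a common value D(m) that depends only on m. Taking n with $n,\,n+m,\,n+m+m'\in U$ shows that D is additive. ∎

Choose a random set K of size P−1, and then a random $t\notin K$. The pattern $K\cup\{t\}$ is uniformly distributed. Let A be the set of those t for which it is one of the patterns counted in (a), or in (b). If $|A|<M$ for every rich K, the fraction of such patterns is at most $1/N+M/(\epsilon N)$.

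We take $C\ge1+M/\epsilon$. We can then fix a rich K for which $|A|\ge M$.

### B. The quadrics

Fix $t_0\in A$. Let f and $f_k$, $k\in K$, be the Lagrange basis of V for $K\cup\{t_0\}$, with f corresponding to $t_0$. By nondegeneracy, f has no zeros in U. After passing to an equivalent space, we may assume that $f=1$ on U. Write $x_k(n)\equiv f_k(n)$ for $n\in U$. For $t\in A$ and $n\in U\setminus\{t\}$, we have

$$R_{K\cup\{t\}}(n,k)=x_k(n)-x_k(t)\quad(k\in K),\qquad R_{K\cup\{t\}}(n,t)=1.\tag{5}$$

Consider a triple $T=\{k_1,k_2,k_3\}\subset K$, and abbreviate the subscript $k_i$ as i. In $\mathbb P^3$, with coordinates $[X_0:X_1:X_2:X_3]$, define

$$p_n\equiv[1:x_1(n):x_2(n):x_3(n)],\qquad n\in U,$$

and let $e_i$, $i=1,2,3$, be the point whose only nonzero coordinate is $X_i$.

*No four of the points $p_n$, $e_i$ are coplanar.* Otherwise, a nonzero combination of $f,f_1,f_2,f_3$ would vanish on $K\setminus T$ and at four more instants, against the nondegeneracy of $K\cup\{t_0\}$. In particular, each $x_k$ is injective, and for $k\ne l$ no three of the points $(x_k(n),x_l(n))$ are collinear.

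Call $c\in G$ *admissible* for T if the three instants $n_i\equiv c-k_i$ lie in U. By (R1), at least 20 values are admissible. For each of them, consider the affine equation

$$\begin{aligned}&(X_1-x_1(n_2))(X_2-x_2(n_3))(X_3-x_3(n_1))\\&\qquad=(X_1-x_1(n_3))(X_2-x_2(n_1))(X_3-x_3(n_2)).\end{aligned}\tag{6}$$

The cubic terms cancel, while the terms in $X_2X_3$ do not. So (6) defines a quadric $Q_c$.

This quadric contains $p_t$ for every $t\in A$. If t is one of the $n_i$, both sides vanish, and otherwise the claim follows from (2) and (5). It also contains the line $\ell_i(c)$ through $e_i$ and $p_{n_i}$, for $i=1,2,3$, since both sides vanish on that line. These three lines are pairwise skew. Hence $Q_c$ is smooth, and they belong to one ruling.

**Lemma 3.** *There is a twisted cubic, or an integral quartic of arithmetic genus one, $\Gamma_T\subset\mathbb P^3$, that contains $p_t$ for all but at most two $t\in A$ and has $e_1,e_2,e_3$ as smooth points.*

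*Proof.* The lines $\ell_1(c)$ are distinct, and a smooth quadric has only two lines through $e_1$. So two of the quadrics, say Q and Q′, are different.

A line contains at most two of the points $p_t$, and a conic at most three. Since $|A|\ge15$, (F3) shows that $Q\cap Q'$ is either an integral quartic $\Gamma_T$, or a twisted cubic $\Gamma_T$ plus a line ℓ. In both cases $\Gamma_T$ misses at most two of the $p_t$. By Bézout's theorem, every $Q_c$ contains $\Gamma_T$.

In the quartic case, all the $Q_c$ therefore belong to the pencil spanned by Q and Q′. If $e_1$ were singular on $\Gamma_T$, then Q and Q′ would have the same tangent plane at $e_1$, and so would every $Q_c$. This plane would contain all the lines $\ell_1(c)$, giving four coplanar points.

In the cubic case, suppose that $e_1\notin\Gamma_T$, so that $e_1\in\ell$. The quadrics through $\Gamma_T$ and $e_1$ form a pencil, which must be the one spanned by Q and Q′. Thus every $Q_c$ contains ℓ. For all but at most one c, the line $\ell_1(c)$ differs from ℓ and meets it. For these c, the line ℓ belongs to the other ruling, so it also meets $\ell_2(c)$ and $\ell_3(c)$. One of $e_2,e_3$ lies outside ℓ, say $e_2$. The plane spanned by ℓ and $e_2$ then contains all these lines $\ell_2(c)$, which again gives four coplanar points.

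The same arguments apply to $e_2$ and $e_3$. ∎

### C. A common curve

Fix two elements $k_0,k_0'\in K$, and let $\pi_t\equiv(x_{k_0}(t),x_{k_0'}(t))$. For any other $k\in K$, apply Lemma 3 to $T=\{k_0,k_0',k\}$ and project from the point $e_k$ associated with k. By (F1), this maps $\Gamma_T$ isomorphically onto an integral plane conic or cubic, which contains all but at most two of the points $\pi_t$, $t\in A$.

Two such plane curves share at least 11 points, so they coincide. We thus have a single curve Γ, of genus $g\in\{0,1\}$, that does not depend on k.

Let $w_k\in\Gamma$ correspond to $e_k$, and let $\xi_k$ be the rational function on Γ that corresponds to the affine coordinate indexed by k. For $k_0$ and $k_0'$, these are the coordinate points at infinity and the coordinates of the plane.

The line at infinity cuts Γ in a divisor $w_{k_0}+w_{k_0'}+B$. Here $B=0$ if $g=0$, and B is a smooth point o if $g=1$. The plane at infinity cuts $\Gamma_T$ in this divisor plus $w_k$. Each of the other coordinate planes contains two of the points $e_i$. Hence, for every $k\in K$,

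$$\xi_k\in L(B+w_k),\qquad\xi_k\text{ is not constant}.\tag{7}$$

Call $(t,k)\in A\times K$ a *good pair* if $\pi_t\in\Gamma$ and $\xi_k(\pi_t)=x_k(t)$. For each k, at most two values of t fail to give a good pair.

The points $w_k$ are distinct. Indeed, if $w_k=w_l$ with $k\neq l$, then $1,\xi_k,\xi_l$ are linearly dependent by (F1), and at least 11 of the points $(x_k(t),x_l(t))$ are collinear. Since L(B) contains only the constants, (7) and (F1) now show that, for every nonempty $T\subset K$,

$$\{1\}\cup\{\xi_k:k\in T\}\ \text{ is a basis of }\ L\Big(B+\sum_{k\in T}w_k\Big).\tag{8}$$

For an arbitrary triple T, the map $[1:\xi_1:\xi_2:\xi_3]$ therefore embeds Γ in $\mathbb P^3$ with degree $3+g$, and it takes $w_i$ to $e_i$. The image contains at least $|A|-6\ge9$ of the points $p_t$. By Bézout's theorem, it lies on every $Q_c$. In other words, *(6) holds identically on Γ with $X_i=\xi_i$, for every triple and every admissible c.*

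### D. The whole grid lies on the curve

**Lemma 4.** *For each $n\in U$, there is a smooth point $z_n\in\Gamma$ such that $\xi_k(z_n)=x_k(n)$ for all $k\in K$. If $g=1$, then for every triple and every admissible c,*

$$z_{n_1}+w_1=z_{n_2}+w_2=z_{n_3}+w_3\tag{9}$$

*in the group with origin o.*

*Proof.* By (7) and (F1), $\xi_k$ maps Γ onto $\mathbb P^1$ with degree $1+g$. Let $E_k(n)$ be its fiber over $x_k(n)$. This divisor is linearly equivalent to $B+w_k$.

*Case $g=1$.* Embed Γ by means of a triple, and let c be admissible. The image is the intersection of $Q_c$ with another of the quadrics, so it has type (2,2) on $Q_c$. The line $\ell_i(c)$ thus cuts a divisor $w_i+y_i$ on Γ, where $y_i$ is a smooth point. These three divisors are linearly equivalent, because the lines belong to one ruling.

The plane $X_2=x_2(n_1)X_0$ contains $\ell_1(c)$, and it cuts Γ in $w_1+w_3+E_2(n_1)$. We have $y_1\ne w_3$, since $e_3\notin\ell_1(c)$. Therefore $y_1$ belongs to $E_2(n_1)$, and likewise to $E_3(n_1)$.

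Now take any $n\in U$ and any distinct $k_2,k_3\in K$. By (R1), there is a third element $k_1\in K$ such that $c=n+k_1$ is admissible. So $E_2(n)$ and $E_3(n)$ share a smooth point. By (F1), each $E_k(n)$ then consists of two smooth points, which may coincide.

For fixed n, the divisors $E_k(n)$ are pairwise inequivalent. Their supports are therefore distinct sets of size at most two, and they intersect pairwise. A family of four or more such sets has a common point, which we call $z_n$. It is the only point common to any two of them. Hence $y_i=z_{n_i}$, and (9) follows.

*Case $g=0$.* Now $E_k(n)$ is a single point, and we must show that it does not depend on k. Comparing divisors in the identity (6) gives

$$E_1(n_2)+E_2(n_3)+E_3(n_1)=E_1(n_3)+E_2(n_1)+E_3(n_2).\tag{10}$$

Fix $\sigma\in G$. Form a graph on K by joining distinct k and l whenever $n=\sigma+k+l$ lies in U. Say that this edge *agrees* if $E_k(n)=E_l(n)$. It suffices to show that all edges agree, for every σ. We do this in three steps.

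First, if one edge of a triangle agrees, then all three do. For a triangle $\{k_1,k_2,k_3\}$, the value $c=\sigma+k_1+k_2+k_3$ is admissible, and the instant attached to the edge opposite $k_i$ is $n_i$. Suppose that $E_2(n_1)=E_3(n_1)$, and cancel this point in (10). Since $x_1$ is injective, $E_1(n_2)\ne E_1(n_3)$. So $E_1(n_2)=E_3(n_2)$ and $E_2(n_3)=E_1(n_3)$.

Second, any two edges $\{k,k'\}$ and $\{l,l'\}$ are linked by triangles. A vertex k that lies on an edge has $\sigma+k\ne0$, because K and U are disjoint. So (R1), with $X=\{0\}$, provides a vertex m adjacent to $k,k',l,l'$, and then a vertex m′ adjacent to $k,l,m$. In the list

$$\{k,k',m\},\quad\{k,m,m'\},\quad\{l,m,m'\},\quad\{l,l',m\},$$

consecutive triangles share an edge.

Third, some edge agrees. At most 2N pairs $(t,k)$ fail to be good. So at most $4/\eta$ values of t occur in $\eta N/2$ or more of these pairs. Since $|A|\ge M$, we can choose $t\in A\setminus\{\sigma\}$ that occurs in fewer than $\eta N/2$. By (R2), there are at least ηN ordered pairs $(k,l)$ of distinct elements of K with $k+l=t-\sigma$. For one of them, both $(t,k)$ and $(t,l)$ are good. Then $E_k(t)=E_l(t)=\pi_t$, and this edge agrees. ∎

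Put $z_k\equiv w_k$ for $k\in K$, and let $H\equiv B+\sum_{k\in K}w_k$. For $n\in U$, the point $z_n$ is not a pole of any $\xi_k$, so it lies outside H. Since each $x_k$ is injective, the N points $z_n$, $n\in G$, are distinct.

Regard the basis (8) of L(H) as sections of the line bundle of H. At $z_n$, $n\in U$, their values are those of f and the $f_k$. At $z_k$, $k\in K$, the only one that does not vanish is $\xi_k$, just as $f_k$ is the only basis signal that does not vanish at k. We conclude that

$$V\text{ is equivalent to the space of samples of these sections at the points }z_n.\tag{11}$$

It remains to locate the points.

### E. Position of the points in genus zero

Choose a coordinate on $\mathbb P^1$ in which all the $z_n$ are finite. By (11), V is equivalent to the space of samples of the polynomials of degree less than P. By Lagrange's formula, $R_J(n,k)$ equals $1/(z_n-z_k)$ up to row and column weights. Hence

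$$\frac{R_J(n,k)R_J(n',k')}{R_J(n,k')R_J(n',k)}\tag{12}$$

is a cross-ratio of $z_n,z_{n'},z_k,z_{k'}$.

Take $J=K\cup\{t\}$ with $t\in A$. By (1), the quantity (12) is unchanged when the four indices are shifted by m, provided each index stays on its side, J or $J^c$. By (R1), many indices on each side have this property.

Let $\Psi_m$ be the Möbius map that sends $z_n$ to $z_{n+m}$ for one such index in $J^c$ and two in J. Invariance of (12) extends this relation first to all such indices in $J^c$, and then to all those in J. So

$$\Psi_m(z_n)=z_{n+m}\quad\text{whenever }n\text{ and }n+m\text{ lie on the same side}.\tag{13}$$

By (R1), $\Psi_m\Psi_{m'}$ and $\Psi_{m+m'}$ agree at three or more points, so they are equal. Also, $\Psi_m$ is not the identity for $m\ne0$. Thus G embeds in $\mathrm{PGL}_2(\mathbb C)$.

A finite abelian subgroup of this group with more than four elements is cyclic and conjugate to a group of rotations. In a suitable coordinate we therefore have $\Psi_m(z)=\chi(m)z$, where χ is an injective character of G. By (13), $z_n/\chi(n)$ has one value u on $J^c$ and one value u′ on J. Both are finite and nonzero, because the points are distinct.

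Repeat the argument for $K\cup\{t'\}$, with $t'\in A\setminus\{t\}$. The maps $\Psi_m$ are the same, since the indices in K determine them. But now t lies on the same side as $U\setminus\{t,t'\}$, so $u'=u$. Hence $z_n=u\chi(n)$ for all n, and V is equivalent to a band-limited space.

### F. Position of the points in genus one

Suppose that $n,n+m\in U$ and $k,k+m\in K$, with $m\ne0$. By (R2), there is a triple containing k and $k+m$ for which $c=n+k+m$ is admissible. Then (9) gives $z_{n+m}-z_n=z_{k+m}-z_k$. By Lemma 2, there are a homomorphism D and points $u,u'$ such that

$$z_n=D(n)+u\quad(n\in U),\qquad z_k=D(k)+u'\quad(k\in K).$$

The homomorphism is injective, since every element of G is a difference of two elements of U.

We next show that $u=u'$. Fix $t\in A$ and distinct $k_2,k_3\in K$. By (R1), there are at least 17 values of c for which $n_1=c-t$, $n_2=c-k_2$ and $n_3=c-k_3$ all lie in $U\setminus\{t\}$. Apply (2) to $K\cup\{t\}$, this time with $k_1=t$. Using (5), we obtain

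$$(x_2(n_3)-x_2(t))(x_3(n_1)-x_3(t))=(x_2(n_1)-x_2(t))(x_3(n_2)-x_3(t)).\tag{14}$$

Define

$$y\equiv w_2-z_{n_3}=w_3-z_{n_2}=D(k_2+k_3-c)+u'-u.$$

The two points of $E_k(n)$ add up to $w_k$. So $\xi_2(y)=x_2(n_3)$ and $\xi_3(y)=x_3(n_2)$. Thus (14) says that $y$, $z_t$ and $z_{n_1}$ are collinear in the plane embedding $[1:\xi_2:\xi_3]$ of Γ.

We have $y=z_t$ for at most one c. We have $y=z_{n_1}$ for at most four, because the group has at most four points of order dividing two. So we can choose c such that the three points are distinct. They then form a line section, which is linearly equivalent to $o+w_2+w_3$. Equating the sums gives

$$D(k_2+k_3)+u+u'=D(k_2+k_3)+2u',$$

so $u=u'$.

The points $z_n$ thus form a coset of the subgroup D(G). The cuspidal case is excluded, because $\mathbb C$ has no torsion. By (F2), we may identify the smooth points of Γ with $\mathbb C/\Lambda$, where τ is finite or $j\infty$. We translate the coordinate so that $n\mapsto z_n$ becomes a homomorphism.

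Let $u_1,\dots,u_P\in\mathbb C$ represent the points of H, and let $v\equiv\sum_iu_i$. For F in the corresponding theta or tied class, the quotient $F(z)/\prod_i\theta(z-u_i)$ belongs to L(H). Both spaces have dimension P, so these quotients make up all of L(H). By (11), V is equivalent to a theta or tied space. This completes the proof of (a).

### G. The case of a common kernel

Under the hypothesis of (b), the patterns $K\cup\{t\}$, $t\in A$, have a common kernel. Take distinct $t,t'\in A$. By (1) and (5), the quotient

$$\frac{x_k(n)-x_k(t)}{x_k(n)-x_k(t')},\qquad n\in U\setminus\{t,t'\},\ k\in K,$$

is a function of n times a function of k. Use this for $k_0$ and $k_0'$. For some constant λ, the points $\pi_n$ with $n\in A\setminus\{t,t'\}$ satisfy

$$(X-x_{k_0}(t))(Y-x_{k_0'}(t'))=\lambda\,(X-x_{k_0}(t'))(Y-x_{k_0'}(t)).$$

This is a nontrivial equation of degree at most two, and at least 11 of these points lie on Γ. By Bézout's theorem, Γ cannot be an integral cubic. So $g=0$, and Sec. V-E proves (b). ∎

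## VI. Conclusions

We have shown that the interpolation formula in [1] extends, with the same complexity order, to the tied and theta spaces, which include the Gaussian Gabor transform. For nondegenerate patterns, with P/N bounded away from 0 and 1, it extends to no other space up to weights, even if it is only required for a fraction of the patterns exceeding C/N. With a fixed kernel, it characterizes the band-limited signals.

The results concern exact arithmetic, and we make no claim on numerical stability. The converse concerns one cyclic convolution on the grid itself, and it does not cover zero-padded convolutions or combinations of several convolutions. We do not know whether the order 1/N is optimal in part (a) of Theorem 2, as it is in part (b).

## Appendix A. Proof of Lemma 1

Let r be P−1 or P. Include each element of G in K independently, with probability $\rho=r/N$. For large N, both ρ and $1-\rho$ are at least ε/2. Each count in (R1) then has mean at least $(\epsilon/2)^5N=2\eta N$.

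In (R2), the set $\{k:2k=c\}$ is not all of G, and it is either empty or a coset of a subgroup. So it has at most N/2 elements. Each count in (R2) therefore has mean at least $(\epsilon/2)^2N/2\ge2\eta N$.

Changing the membership of one element changes each count by at most 5. By the bounded differences inequality [15], a given count falls below ηN with probability at most $e^{-2\eta^2N/25}$. There are at most $(2N+1)^5+2N$ counts.

Finally, r is the most likely value of $|K|$, so it has probability at least $1/(N+1)$. Conditioned on $|K|=r$, the set K is uniform, and it fails to be rich with probability at most

$$(N+1)\big((2N+1)^5+2N\big)e^{-2\eta^2N/25}.$$

This is less than 1/N for large N. ∎

## Appendix B. Proof of Corollary 2

By Chebotarev's theorem [16], every square submatrix of a DFT matrix of prime order is invertible. So all patterns are nondegenerate, and the matrices $R_J$ have no zero entries. Suppose that the fraction of FFT patterns exceeds C/N. We first show that V is equivalent to a band-limited space.

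By Theorem 2(a), we need only treat the case in which V is equivalent to a tied or theta space. The patterns with sum σ then have the kernel $h_\sigma$ of Sec. III. By Lemma 1 there is a rich pattern J, with sum σ, say. Since V is invariant under shifts, the kernel $h_{\sigma+Pm}$ of $J+m$ is also a kernel of J. As N is prime, $\sigma+Pm$ takes every value $\sigma'\in\mathbb Z_N$. So, for each σ′, there are weights a and b without zeros such that

$$\frac{h_{\sigma'}(n-k)}{h_\sigma(n-k)}=a(n)b(k),\qquad n\in J^c,\ k\in J.$$

Apply Lemma 2 to a and 1/b, in the multiplicative group of $\mathbb C$. It shows that both are constant multiples of one character. By (R1), the differences $n-k$ cover $\mathbb Z_N\setminus\{0\}$, so $h_{\sigma'}/h_\sigma$ is a constant multiple of that character on this set. Such a factor can be absorbed into the weights. Hence $h_\sigma$ is a kernel of every pattern, and Theorem 2(b) applies.

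Thus V is spanned by $w,w\chi,\dots,w\chi^{P-1}$, for a sequence w and a character $\chi(n)=e^{j2\pi m_0n/N}$ with $m_0\ne0$. It follows that $\dim(V\cap\chi V)\ge P-1$, which means that $|\Omega\cap(\Omega+m_0)|\ge P-1$. So Ω is a single progression with step $m_0$. ∎
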